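\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{H}}

\begin{document}
\title{A short proof of the entropy bound for $k$-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the lower bound of Bhangale and Potukuchi on the joint entropy of $k$-wise independent unbiased bits.

Their proof rests on an estimate for the top eigenvalue of a Hamming ball. We replace the eigenfunction by a Gaussian in the Hamming weight, and the eigenvalue estimate by one application of the AM--GM inequality.
\end{abstract}

\section{Introduction}

This note concerns the least entropy that $n$ unbiased bits can have when any $k$ of them are independent. Let $X=(X_1,\ldots,X_n)$ take values in $\{0,1\}^n$, and write $P(x)=\Pr(X=x)$. We call $X$ \emph{$k$-wise independent} if its restriction to any set of at most $k$ coordinates is uniformly distributed. Its Shannon entropy and R\'enyi entropy are
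\[
\Ent(X)=-\sum_x P(x)\log P(x),
\qquad
\Ent_2(X)=-\log\sum_x P(x)^2,
\]
with logarithms to base $2$. Concavity of the logarithm gives $\Ent(X)\ge \Ent_2(X)$. For a number $p\in[0,1]$, we write $\Ent(p)=-p\log p-(1-p)\log(1-p)$.

Entropy under bounded independence was studied by Babai~\cite{Bab} and by Gavinsky and Pudl\'ak~\cite{GP}. Bhangale and Potukuchi~\cite{BP} took up the range $k=\Theta(n)$ and obtained the two theorems below. They state them for Shannon entropy and observe that the method is really about R\'enyi entropy, so we include both.

\begin{theorem}
\label{thm:main}
Let $1\le k\le n$, and let $X$ be a $(k-1)$-wise independent random variable in $\{0,1\}^n$. Then
\[
\Ent(X)\ge \Ent_2(X)\ge n-n\Ent\left(\frac12-\sqrt{\frac kn\left(1-\frac kn\right)}\right)-o(n),
\]
where the $o(n)$ term is uniform in $k$ and $X$.
\end{theorem}

\begin{theorem}
\label{thm:half}
Let $X$ be an $n/2$-wise independent random variable in $\{0,1\}^n$. Then $\Ent(X)\ge\Ent_2(X)\ge n-\log(n+1)$.
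\end{theorem}

If a binary linear code has distance $k$, a uniformly random word of its dual is $(k-1)$-wise independent. Theorem~\ref{thm:main} therefore contains the first \emph{Linear Programming bound}~\cite{MRRW} for linear codes, and a proof of it should be compared with the known proofs of that bound.

The proof in~\cite{BP} follows Navon and Samorodnitsky~\cite{NS}, who build on Friedman and Tillich~\cite{FT}. It has an easy step, which is a second moment computation, and a harder step, which~\cite{BP} quotes from~\cite{NS}. The harder step is to find a nonzero function $w\ge0$, supported on the Hamming ball of radius $r$, such that
\[
Aw\ge\left(2\sqrt{r(n-r)}-o(n)\right)w
\]
pointwise, where $A$ is the adjacency matrix of the cube. In~\cite{NS}, one solves a three-term recurrence, cuts the solution off at its first sign change, and locates that sign change by studying ratios of consecutive terms. One can instead combine the Perron--Frobenius theorem with a Rayleigh quotient estimate, as Barg and Nogin do~\cite{BN}. The most elementary alternative we know is due to Linial and Loyfer~\cite{LL}, who replace $A$ by a growing odd power $A^m$ and estimate the number of walks between two adjacent Hamming spheres. For codes there is also a proof through quantum channels~\cite{AG}, and the exponent has recently been improved (see~\cite{AG,Barg}). We do not try to improve the exponent here.

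We keep the easy step, which is Lemma~\ref{lem:moment} below and is due to~\cite{NS,BP}. It does not require $w$ to have small support, only that $(\sum w)^2/\sum w^2$ be small. The new ingredient is the choice
\[
w(y)=c^{(|y|-r)^2},
\]
where $|y|$ is the Hamming weight and $c<1$ is a constant close to $1$. We have not seen this function used for this purpose. By the AM--GM inequality, it satisfies $Aw\ge 2c\sqrt{r(n-r)}\,w$ at every point of the cube and for every $n$ (Lemma~\ref{lem:gauss}). This takes the place of the whole harder step: there is no eigenvector or root to find, no truncation, and no counting of walks.

\section{Preliminaries}

Addition in $\{0,1\}^n$ is modulo $2$, and inequalities between functions are meant pointwise. For $g:\{0,1\}^n\to\R$, let $\E[g]$ be the average of $g$ over the cube. For $S\subseteq[n]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\widehat g(S)=\E[g\chi_S]$. In particular, $\widehat g(\emptyset)=\E[g]$. If $S\neq\emptyset$ and the restriction of $X$ to $S$ is uniform, then $\sum_xP(x)\chi_S(x)=0$.

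The adjacency matrix of the cube acts by $(Ag)(x)=\sum_{i=1}^n g(x+e_i)$, where $e_i$ is the $i$th unit vector. It commutes with translations, and $A\chi_S=(n-2|S|)\chi_S$. Since the $\chi_S$ form an orthonormal basis, we have the following.

\begin{fact}
\label{fact:plancherel}
For every $g:\{0,1\}^n\to\R$,
\[
\E[g^2]=\sum_S\widehat g(S)^2
\qquad\text{and}\qquad
\E[g\cdot Ag]=\sum_S(n-2|S|)\,\widehat g(S)^2 .
\]
\end{fact}

We also use the standard estimate $\binom{n}{\lfloor pn\rfloor}=2^{n\Ent(p)-o(n)}$ for fixed $p\in(0,1)$.

\section{Entropy under $n/2$-wise independence}

We give the second moment computation once, in a form that serves both theorems. It is the argument of~\cite[Sections 2.2 and 2.3]{NS}, applied to a probability distribution as in~\cite{BP}.

\begin{lemma}
\label{lem:moment}
Let $k>0$ be real, and suppose that $\sum_xP(x)\chi_S(x)=0$ whenever $0<|S|<k$. If $w:\{0,1\}^n\to\R_{\ge0}$ is not identically zero and $Aw\ge(n-2k+1)w$, then
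\[
\Ent_2(X)\ge n-\log(2k)-\log\frac{\bigl(\sum_y w(y)\bigr)^2}{\sum_y w(y)^2}.
\]
\end{lemma}

\begin{proof}
Let $g(z)=\sum_xP(x)w(z+x)$. As an average of translates of $w$, it satisfies $g\ge0$, $\E[g]=\E[w]$ and $Ag\ge(n-2k+1)g$. Also, $\widehat g(S)=\widehat w(S)\sum_xP(x)\chi_S(x)$ vanishes for $0<|S|<k$. So Fact~\ref{fact:plancherel} gives
\[
(n-2k+1)\,\E[g^2]\le\E[g\cdot Ag]\le(n-2k)\,\E[g^2]+2k\,\E[g]^2,
\]
that is, $\E[g^2]\le 2k\,\E[w]^2$. Expanding $g^2$ and dropping the nonnegative cross terms gives $\E[g^2]\ge\E[w^2]\sum_xP(x)^2$. Hence $\sum_xP(x)^2\le 2k\,\E[w]^2/\E[w^2]$, and the lemma follows on taking logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Apply Lemma~\ref{lem:moment} with $k=(n+1)/2$ and with $w$ the indicator function of a single point. Then $|S|<k$ means $|S|\le n/2$, the condition on $w$ reads $Aw\ge0$, and the last term of the bound is zero.
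\end{proof}

\emph{Remark:} As noted in~\cite{BP}, Theorem~\ref{thm:half} cannot be improved when $n=2^m-1$. The uniform distribution on the Hamming code attains it, since that code has $2^n/(n+1)$ words and every nonzero word of its dual has weight $(n+1)/2$.

\section{Entropy under $k$-wise independence for general $k$}

For general $k$, we replace the single point by a Gaussian centered at weight $r$.

\begin{lemma}
\label{lem:gauss}
Let $0<c<1$ and $0\le r\le n$ be real, and let $w(y)=c^{(|y|-r)^2}$. Then
\[
Aw\ge 2c\sqrt{r(n-r)}\;w .
\]
\end{lemma}

\begin{proof}
Let $|y|=j$ and $t=c^{2(j-r)}$. The point $y$ has $n-j$ neighbors of weight $j+1$, where $w$ equals $ct\,w(y)$, and $j$ neighbors of weight $j-1$, where $w$ equals $(c/t)\,w(y)$. Therefore
\[
\frac{(Aw)(y)}{c\,w(y)}=(n-j)t+\frac jt\;\ge\;(n-r)t+\frac rt\;\ge\;2\sqrt{r(n-r)} .
\]
The first inequality says that $(j-r)(1/t-t)\ge0$, which holds because the two factors have the same sign. The second is the AM--GM inequality.
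\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The main term of the bound, divided by $n$, is a continuous function of $k/n\in[0,1]$. By compactness, it is therefore enough to consider a sequence of instances with $n\to\infty$ and $k/n\to\delta$, and to show that
\[
\liminf\frac{\Ent_2(X)}{n}\ge1-\Ent(p_0),
\qquad\text{where } p_0=\tfrac12-\sqrt{\delta(1-\delta)} .
\]
This is trivial if $p_0=1/2$. Otherwise, fix $p\in(p_0,1/2)$. Since $2\sqrt{p_0(1-p_0)}=|1-2\delta|$, we can fix $c\in(0,1)$ with $2c\sqrt{p(1-p)}>1-2\delta$. Let $w$ be as in Lemma~\ref{lem:gauss} with $r=pn$. Then $Aw\ge(n-2k+1)w$ for all large $n$, so Lemma~\ref{lem:moment} applies.

It remains to estimate the two sums. A Gaussian decays faster than any exponential, so there is a constant $C=C(c,p)$ with $c^{u^2}\le C\bigl(\frac p{1-p}\bigr)^u$ for all real $u$. By the binomial theorem,
\[
\sum_y w(y)\le C\sum_y\left(\frac p{1-p}\right)^{|y|-pn}=C\,2^{n\Ent(p)} .
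\]
Keeping only the points of weight $\lfloor pn\rfloor$ gives
\[
\sum_y w(y)^2\ge c^2\binom n{\lfloor pn\rfloor}=2^{n\Ent(p)-o(n)} .
\]
Lemma~\ref{lem:moment} now yields $\Ent_2(X)\ge n-n\Ent(p)-o(n)$. Thus $\liminf \Ent_2(X)/n\ge 1-\Ent(p)$, and letting $p$ decrease to $p_0$ finishes the proof.
\end{proof}

\end{document}
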